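# THE LIMITS OF SCALE ADAPTATION IN CONFORMAL PREDICTION: MINIMAX LENGTH AND THE EXPONENT r/(r+1)

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Normalized conformal prediction makes interval width proportional to an error scale. Recent work shows that a slightly smaller power of the scale shortens intervals in a location–scale model. We determine how far such gains can go in the worst case. Suppose the center is given and the conditional $r$th absolute error moment is at most $\sigma(x)^r$, where $r\ge1$ and $\sigma$ is known and bounded away from zero and infinity. For miscoverage $\alpha<1/(r+1)$, we compute the exact minimax expected length over all marginally valid prediction sets. When the error shape may depend on the input and scale variation is moderate, this length is an explicit multiple of $\|\sigma\|_{r/(r+1)}$. If errors are also unimodal about the center, split conformal prediction with exponent $r/(r+1)$ attains it at its own coverage level, up to a relative error exponentially small in the calibration size. No other fixed scale response does. The minimax exponent is thus $1/2$ for a mean absolute deviation and $2/3$ for a standard deviation. We also solve the location–scale model. There, for $r=1$ and unimodal errors, the limiting reduction in worst-case length relative to full normalization equals the Gini coefficient of the scale, whenever that coefficient is at most $1-2\alpha$. In both models, requiring width to be nondecreasing in the scale costs a factor of exact order $\kappa^{r/(2r+1)}$ for the worst scale distribution with ratio $\kappa$.

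## 1 INTRODUCTION

Split conformal prediction (SCP) turns any fixed score into an interval with finite-sample marginal coverage (Vovk et al., 2005; Lei et al., 2018). The score still matters, because it determines length. A common choice divides the absolute residual by an error scale $\sigma(x)$.

Anonymous (2026), which we call the source paper, divides by $\sigma(x)^\gamma$ instead. Its ECP-FQ+ procedure selects $\gamma\in[0,1]$ on held-out data. Its Theorem 3 shows that, in a location–scale model with nonconstant scale, moving $\gamma$ slightly below one reduces expected length. However, this is a local comparison inside one family. It does not say which exponent to use or whether a power is the right response. The distance to the best possible interval enters its Theorem 8 as an approximation term $A_\Lambda$ with no general bound.

We ask how short an interval can be guaranteed to be when the scale is known and the error distribution is not. The answer depends on which moment the scale measures. Let $\sigma^r$ bound the conditional $r$th absolute error moment, and put $\rho=r/(r+1)$. For unimodal errors and moderate scale variation, the limiting worst-case lengths are one common constant times

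$$
\underbrace{\|\sigma\|_r}_{\text{ordinary SCP}}\ \ge\ \underbrace{\|\sigma\|_1}_{\text{normalized SCP}}\ \ge\ \underbrace{\|\sigma\|_\rho}_{\text{best possible}}\ \ge\ \underbrace{\int_0^\infty \mathbb P(\sigma>z)^{1/\rho}\,dz}_{\text{best possible, location–scale model}}.
$$

Section 4 states the condition needed for each entry. Our contributions are:

- **Exact lower bounds.** For every scale distribution bounded away from zero and infinity, we find the minimax length in both models. Each lower bound comes from one explicit symmetric unimodal law and applies even to a procedure that knows this law (Theorems 1 and 4).
- **A minimax exponent.** For unimodal errors and moderate scale variation, SCP with $\gamma=\rho$ is minimax up to an exponentially small relative error (Theorem 2). For example, take $r=2$, 90% coverage, scale ratio at most six, and 99 calibration observations. No procedure, with any amount of data, improves its worst-case length by 0.35%.
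- **The limits of the power family.** Every monotone scale response, however it is selected, can lose a factor of order $\kappa^{r/(2r+1)}$ at scale ratio $\kappa$. This order is sharp. In the moment model, we find the exact ratio at which a loss first becomes possible (Theorem 6).

## 2 RELATED WORK

**Length for a given distribution.** The shortest marginally valid sets are level sets of the conditional density (Lei & Wasserman, 2014; Kiyani et al., 2024). Tibshirani et al. (2026) use Neyman–Pearson theory to show that the corresponding conformal score is optimal at every sample size. That score requires the conditional density. Yang & Kuchibhotla (2024) and Le Bars & Humbert (2025) bound excess length within a chosen class. We use the same Neyman–Pearson principle for our lower bounds. The new step is to find the least favorable distributions when only a scale is known.

**Weakening normalization.** The source paper is the closest work. Azizi (2026) also observes that a width-tuned scale is flatter than the true scale. Min et al. (2026) show that randomly returning null intervals can reduce average length, and caution against this practice. Some of our attaining rules are randomized, but the conformal rule in Theorem 2(b) is deterministic.

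**Moment inequalities.** For constant scale, our constant is that of Gauss's inequality and its extension to $r$th moments (see Dharmadhikari & Joag-Dev, 1988). Multiplying a radius by $U^{1/r}$, with $U$ uniform, is the randomized Markov inequality of Ramdas & Manole (2023). Sharp moment bounds on expected order statistics go back to Moriguti (1953), and Gajek & Rychlik (1998) treat second moments under decreasing densities. For $r=2$, our Lemma 10 is an explicit estimate of a constant of that kind. Power-law allocations obtained from Hölder's inequality are familiar in quantization (Panter & Dite, 1951). To our knowledge, the minimax lengths under varying scale, their conformal attainment, and the sharp cost of monotonicity are new.

## 3 PROBLEM SETTING AND INTERVAL CONSTRUCTION

### 3.1 PREDICTION TARGET AND ERROR MODELS

Fix an input law, a center $\mu$, and a scale with $0<s_-\le\sigma(X)\le s_+<\infty$. Write $\sigma=\sigma(X)$, $R=|Y-\mu(X)|$, and $\|Z\|_p=(\mathbb EZ^p)^{1/p}$. Throughout,

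$$
r\ge1,\qquad 0<\alpha<\frac1{r+1},\qquad \rho=\frac r{r+1},\qquad c=(r+1)^{1/r},\qquad C_\alpha=2\rho\,\alpha^{-1/r}.
$$

We consider three sets of laws with the given input distribution.

- The *moment model* $\mathcal P$ requires only $\mathbb E[R^r\mid X]\le\sigma^r$.
- Its *unimodal part* $\mathcal U$ also requires the conditional CDF of $R$ to be concave on $[0,\infty)$. This holds whenever $Y\mid X$ is unimodal about $\mu(X)$. An atom at the center is allowed.
- The *location–scale model* $\mathcal L\subset\mathcal P$ has $Y=\mu(X)+\sigma(X)\varepsilon$, with $\varepsilon\perp X$ and $\mathbb E|\varepsilon|^r\le1$.

A *procedure* returns a measurable set $\widehat C$ using the test input, auxiliary randomness, and any amount of independent data. It may know $\mu$, $\sigma$, and the input law. It is *valid* on a model $\mathcal M$ if $\mathbb P(Y\in\widehat C)\ge1-\alpha$ under every law in $\mathcal M$. With $|\cdot|$ denoting Lebesgue measure, the minimax length is

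$$
W^*(\mathcal M)=\inf_{\widehat C\text{ valid on }\mathcal M}\ \sup_{P\in\mathcal M}\mathbb E_P|\widehat C|.
$$

### 3.2 CONFORMAL INTERVALS WITH A GENERAL MULTIPLIER

Let $g>0$ be a function of the input and, possibly, of randomness drawn independently for each observation. Given $m$ i.i.d. calibration observations, let $\widehat q$ be the $\lceil(m+1)(1-\alpha)\rceil$th smallest score $R_i/g_i$. The interval $\mu\pm\widehat qg$ is valid for every distribution, including those outside our models. Its expected length is

$$
\overline W_m(g)=2\,\mathbb E\widehat q\ \mathbb Eg .
$$

The source paper's scale-only candidates are $g=\sigma^\gamma$.

We assume that $j=\alpha(m+1)$ is an integer. Otherwise, our statements apply with $\alpha$ replaced by $\lfloor\alpha(m+1)\rfloor/(m+1)$, the level that SCP actually uses.

## 4 LOWER BOUNDS AND EFFICIENCY ANALYSIS

We first compute the minimax length under a moment bound and show when a power of the scale attains it. We then treat the location–scale model, monotone widths, and group coverage. Appendix A contains all proofs.

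### 4.1 THE SHORTEST LENGTH UNDER A MOMENT BOUND

**Theorem 1 (Minimax length).** *For every scale distribution,*

$$
W^*(\mathcal P)=W^*(\mathcal U)=2c\max_{\tau>0}\Big[\mathbb E\min\{\tau,\sigma^\rho\tau^{1-\rho}\}-\alpha\tau\Big].\tag{1}
$$

*There is a law in $\mathcal U$ with symmetric errors under which every procedure with coverage at least $1-\alpha$ has at least this expected length. Moreover, $W^*(\mathcal P)\le C_\alpha\|\sigma\|_\rho$, with equality if and only if*

$$
(r+1)\alpha\,\sigma(X)^\rho\le\mathbb E\sigma^\rho\quad\text{almost surely}.\tag{2}
$$

We call (2) *moderate scale variation*. It holds whenever

$$
s_+/s_-\le\kappa_0:=\{(r+1)\alpha\}^{-1/\rho}.
$$

At 90% coverage, $\kappa_0=25$ for $r=1$ and $\kappa_0\approx6.09$ for $r=2$.

**Why this exponent appears.** A procedure gains by moving length toward inputs where it buys more coverage. The least favorable law removes this opportunity. At input $x$, it spreads mass $a(x)$ uniformly over a radius $b(x)$ and puts the rest at the center. Equal densities across inputs require $a\propto b$. The moment constraint requires $ab^r\propto\sigma^r$. Together these give $a\propto b\propto\sigma^{r/(r+1)}$. Condition (2) says that the resulting $a(x)$ is at most one.

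### 4.2 THE MINIMAX EXPONENT AFTER FINITE CALIBRATION

For a fixed multiplier $g=g(X)$, define

$$
J(g)=C_\alpha\,\mathbb Eg\ \|\sigma/g\|_r,\qquad
\epsilon_j=\begin{cases}\dfrac{6}{ej}\Big(\dfrac{3}{2\sqrt e}\Big)^{j},&1\le r<2,\\[2ex]\dfrac{2}{ej}\Big(\dfrac2e\Big)^{j},&r\ge2.\end{cases}
$$

Both bases are less than one. Note that $J(1)=C_\alpha\|\sigma\|_r$, $J(\sigma)=C_\alpha\|\sigma\|_1$, and $J(\sigma^\rho)=C_\alpha\|\sigma\|_\rho$.

**Theorem 2 (The minimax scale response).** *Let $j\ge8$, and let $g$ be a fixed function bounded away from zero and infinity.*

*(a) We have $\sup_{\mathcal U}\overline W_m(g)\le(1+\epsilon_j)J(g)$. If $(r+1)\alpha(\sigma/g)^r\le\mathbb E(\sigma/g)^r$ almost surely, then also $\sup_{\mathcal U}\overline W_m(g)\ge J(g)$.*

*(b) Under (2),*

$$
W^*(\mathcal U)\ \le\ \sup_{\mathcal U}\overline W_m(\sigma^\rho)\ \le\ (1+\epsilon_j)\,W^*(\mathcal U).\tag{3}
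$$

*Under the same condition, $\inf_m\sup_{\mathcal U}\overline W_m(g)>W^*(\mathcal U)$ unless $g$ is almost surely proportional to $\sigma^\rho$.*

*(c) Let $U$ be independent and uniform on $(0,1)$. Without any shape assumption,*

$$
\sup_{\mathcal P}\overline W_m(gU^{1/r})\le\{j/(j-1)\}^{1/r}J(g).
$$

Thus, under (2), one member of the source paper's power family is essentially unimprovable in the worst case over $\mathcal U$. Center shifts, learned quantiles, boosting, and disconnected sets can gain at most the factor $1+\epsilon_j$. For $r=2$ and $\alpha=.1$, we have $\epsilon_j<.0035$ at $m=99$ and $\epsilon_j<4\times10^{-9}$ at $m=499$.

**Why calibration costs so little.** Fluctuation of the calibrated threshold costs length through the curvature of the score's quantile function. Under the least favorable law, this function is linear around the target level. Only a large deviation of the calibration sample reaches its kink.

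Because Theorem 2 allows any multiplier, it also covers a scale fitted on independent data.

**Corollary 3 (Fitted scale).** *If $|\log(\widehat\sigma/\sigma)|\le\eta$, then $J(\widehat\sigma^\rho)\le e^{r\rho\eta^2/2}\,C_\alpha\|\sigma\|_\rho$.*

Scale error therefore enters the worst-case guarantee at second order. The source paper's fitting term is of first order, although its benchmark is distribution-specific.

### 4.3 THE LIMIT IN THE LOCATION–SCALE MODEL

The law used in Theorem 1 changes shape across inputs. The source paper's Theorem 3 assumes a common error shape, which permits shorter intervals.

Let $s$ be the nonincreasing rearrangement of $\sigma$ on $(0,1)$. Let $V$ be the upper-tail rank of $\sigma(X)$ in its own distribution, with ties broken uniformly at random. Then $V$ is uniform and $\sigma(X)=s(V)$ almost surely.

**Theorem 4 (Minimax length with a common error shape).** *For every scale distribution,*

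$$
W^*(\mathcal L)=W^*(\mathcal L\cap\mathcal U)=2\min_{0\le\beta<\alpha}\int_\beta^1s(v)\Big(\frac{v-\beta}{\alpha-\beta}\Big)^{1/r}dv.\tag{4}
$$

*One symmetric unimodal noise law forces this length on every procedure with coverage at least $1-\alpha$. If*

$$
\alpha\int_0^1s(v)v^{1/r-1}dv\le\int_0^1s(v)v^{1/r}dv,\tag{5}
$$

*then $W^*(\mathcal L)=C_\alpha\int_0^\infty\mathbb P(\sigma>z)^{1/\rho}dz$, and for $j\ge2$,*

$$
\sup_{\mathcal L}\overline W_m(\sigma V^{1/r})\le\{j/(j-1)\}^{1/r}\,W^*(\mathcal L).
$$

For $r=1$, let $\mathrm{Gini}(\sigma)=\mathbb E|\sigma-\sigma'|/(2\mathbb E\sigma)$, where $\sigma'$ is an independent copy. Since $2\int_0^1 s(v)v\,dv=\mathbb E\min(\sigma,\sigma')$, condition (5) becomes $\mathrm{Gini}(\sigma)\le1-2\alpha$. In that case,

$$
W^*(\mathcal L)=\{1-\mathrm{Gini}(\sigma)\}\,C_\alpha\mathbb E\sigma.\tag{6}
$$

The proof of Theorem 2(a) shows that $C_\alpha\mathbb E\sigma$ is the limiting worst-case length of normalized SCP on $\mathcal L\cap\mathcal U$. The largest possible relative reduction of that length is therefore the Gini coefficient.

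**Why the rank appears.** Theorem 2(c) protects against every error shape by multiplying the radius by $U^{1/r}$. The only requirement is that $U$ be uniform and independent of the standardized error. In a location–scale model, $V$ meets this requirement. It also assigns the smallest factors to the largest scales. When $\sigma(X)$ is continuously distributed, the rule needs no randomization.

When (2) or (5) fails, the corresponding minimax rule gives up on a fraction of the noisiest inputs. Distribution-free validity still costs nothing in the limit.

**Proposition 5 (Attainment for all scale distributions).** *For $\mathcal M\in\{\mathcal P,\mathcal L\}$, there are randomized multipliers $g_m$ such that $\sup_{\mathcal M}\overline W_m(g_m)\to W^*(\mathcal M)$ as $m\to\infty$.*

### 4.4 THE COST OF MONOTONE WIDTHS

Call a procedure *monotone* if, under each law, $\mathbb E[|\widehat C|\mid X=x]$ is a nondecreasing function of $\sigma(x)$. This includes the source paper's constant-width ECP-FQ. It also includes ECP-FQ+ with scale $\sigma$, any shifts, any nonnegative exponents, and any selection rule.

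Let $W^\uparrow(\mathcal M)$ be the minimax length among monotone procedures. Let $\Pi_{\mathcal M}(\kappa)$ be the supremum of $W^\uparrow(\mathcal M)/W^*(\mathcal M)$ over scale distributions on $[1,\kappa]$.

**Theorem 6 (Sharp cost of monotonicity).**

*(a) $\Pi_{\mathcal P}(\kappa)=1$ if and only if $\kappa\le\kappa_0$.*

*(b) For $\mathcal M\in\{\mathcal P,\mathcal L\}$, we have $\Pi_{\mathcal M}(\kappa)=\Theta\big(\kappa^{r/(2r+1)}\big)$ as $\kappa\to\infty$, with constants depending only on $r$ and $\alpha$.*

*(c) $W^\uparrow(\mathcal L)\ge C_\alpha/\mathbb E\sigma^{-1}$. In particular, let $\sigma=1+\eta u(X)$, with $u(X)$ bounded and nonconstant. As $\eta\downarrow0$, the saving $C_\alpha\mathbb E\sigma-W^*(\mathcal L)$ is $\Theta(\eta)$, whereas monotone procedures save at most $O(\eta^2)$.*

For standard deviations, the order in (b) is $\kappa^{2/5}$. The same example applies to the source paper's Gaussian benchmark. There, for a suitable three-point scale distribution, every valid monotone procedure exceeds the oracle length by a factor of at least order $\sqrt\kappa/(\log\kappa)^{1/4}$ (Appendix A.6). Refining the exponent grid therefore cannot control $A_\Lambda$ relative to the oracle length.

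### 4.5 MARGINAL AND GROUP COVERAGE

The source paper measures the width cost of group calibration empirically. The worst-case cost of group coverage has a closed form.

**Corollary 7 (Price of group coverage).** *Let $\mathcal G$ be a finite partition of the inputs, with (2) holding within each group. If coverage $1-\alpha$ is required in every group, the minimax length on $\mathcal P$ or $\mathcal U$ is*

$$
C_\alpha\,\mathbb E\big[\{\mathbb E(\sigma^\rho\mid\mathcal G)\}^{1/\rho}\big].
$$

*If coverage is required at almost every input, the minimax length on $\mathcal P$, $\mathcal U$, or $\mathcal L$ is $C_\alpha\mathbb E\sigma$.*

## 5 NUMERICAL ILLUSTRATION

Table 1 evaluates our formulas for the two nonconstant scale distributions in the source paper's main simulation. All required conditions hold in each row. The entries are closed-form calculations.

Table 1: **Limiting worst-case length relative to normalized SCP.** The scale equals $1$ or $\kappa$ with equal probability, $\alpha=.1$, and errors are unimodal.

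| $r$ | $\kappa$ | Ordinary SCP on $\mathcal U$ | Exponent $\rho$ (minimax on $\mathcal U$) | Minimax on $\mathcal L\cap\mathcal U$ |
|---|---|---|---|---|
| 1 | 2 | 1.000 | .971 | .833 |
| 1 | 4 | 1.000 | .900 | .700 |
| 2 | 2 | 1.054 | .981 | .902 |
| 2 | 4 | 1.166 | .934 | .824 |

## 6 DISCUSSION

For unimodal errors and moderate scale variation, a power of the scale is the right worst-case response, and the moment defining the scale determines the exponent. A common error shape or a wide scale range can allow further gains that no monotone response obtains.

These are statements about worst-case length. Under a particular distribution, another exponent may be shorter, so held-out selection can remain useful. Likewise, the rank-based rule of Theorem 4 need not beat normalization for a given noise law. The source paper's log-error proxy is not an $r$th moment, and our results cover it only as a general multiplier or through Corollary 3. Finally, the savings come from lower coverage at noisy inputs. When that is unacceptable, Corollary 7 gives the relevant limit.

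## A PROOFS AND ADDITIONAL THEORY

We begin with bounds at a single input and two calibration lemmas, and then prove the theorems in order. Throughout, $U$ is an independent uniform variable. We often use $1/\rho=1+1/r$ and $\rho/r=1-\rho=1/(r+1)$.

### A.1 BOUNDS AT A SINGLE INPUT

For $z>0$ and $0<a\le1$, let $\nu(z,a)$ put mass $1-a$ at zero and spread mass $a$ uniformly on $[-b,b]$, where $b=cza^{-1/r}$. This law is symmetric and unimodal. Its $r$th absolute moment is $ab^r/(r+1)=z^r$. Its continuous part has density $a^{1/\rho}/(2cz)$ on $[-b,b]$.

For a procedure, write $\ell(x)=\mathbb E[|\widehat C|\mid X=x]$. The set $\widehat C$ is independent of $Y$ given $X$. Hence, if $Y-\mu(X)$ has conditional law $\nu(\sigma(X),a(X))$,

$$
\mathbb P(Y\notin\widehat C\mid X)\ge a-\frac{a^{1/\rho}}{2c\sigma}\,\ell.\tag{7}
$$

For $t\ge0$, define

$$
G_z(t)=\max_{0<a\le1}\Big\{a-\frac{a^{1/\rho}t}{cz}\Big\}
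=\begin{cases}1-t/(cz),&t\le\rho cz,\\(\rho z/t)^r,&t\ge\rho cz.\end{cases}
$$

The maximizer is $a=\min\{1,(\rho cz/t)^r\}$. As a function of $t$, $G_z$ is decreasing, convex, and continuously differentiable, and it is strictly convex on $[\rho cz,\infty)$. It is nondecreasing in $z$ and satisfies $G_z(t)\le\min\{1,(z/t)^r\}$.

**Lemma 8 (Gauss and randomized Markov bounds).** *There is a random radius $\xi\ge0$ with mean $t$ such that $\mathbb P(R>\xi)\le G_z(t)$ for every independent $R\ge0$ with $\mathbb ER^r\le z^r$. Also, some $\nu(z,a)$ gives mass exactly $G_z(t)$ to the complement of $[-t,t]$.*

*Proof.* For any $b>0$,

$$
\mathbb P(R>bU^{1/r})=\mathbb E\min\{1,R^r/b^r\}\le z^r/b^r,\qquad\mathbb EU^{1/r}=\rho.\tag{8}
$$

If $t\ge\rho cz$, take $\xi=(t/\rho)U^{1/r}$. Otherwise take $\xi=czU^{1/r}$ with probability $t/(\rho cz)$, and $\xi=0$ with the remaining probability. Since $1-c^{-r}=\rho$, the miscoverage is then at most $1-t/(cz)$. For the last claim, use the maximizing $a$, for which $t\le cza^{-1/r}$. □

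### A.2 FINITE CALIBRATION

For a score $S\ge0$, define $\phi(v)=\inf\{t\ge0:\mathbb P(S>t)\le v\}$ for $v>0$. This function vanishes for $v\ge1$, and $\phi(U)$ has the law of $S$. The threshold $\widehat q$ is the $j$th largest calibration score. It therefore has the law of $\phi(B)$, where $B\sim\mathrm{Beta}(j,m+1-j)$ and $\mathbb EB=\alpha$.

**Lemma 9 (Calibration from a tail bound).** *Let $0\le\beta<\alpha$. Suppose a radius $\xi\ge0$, depending on $X$ and auxiliary randomness, satisfies*

$$
\mathbb P(R>q\xi)\le\beta+(\alpha-\beta)q^{-r}\quad\text{for all }q>0\tag{9}
$$

*under every law in $\mathcal M\subset\mathcal P$. Then $\limsup_m\sup_{\mathcal M}\overline W_m(\xi+\sigma/m)\le2\mathbb E\xi$. If $\beta=0$, $\xi>0$, and $j\ge2$, then $\sup_{\mathcal M}\overline W_m(\xi)\le\{j/(j-1)\}^{1/r}\,2\mathbb E\xi$.*

*Proof.* For either multiplier, (9) gives $\phi(v)\le\{(\alpha-\beta)/(v-\beta)\}^{1/r}$ for $v>\beta$. If $\beta=0$, Jensen's inequality and $\mathbb EB^{-1}=m/(j-1)$ give $\mathbb E\phi(B)\le\{\alpha m/(j-1)\}^{1/r}$. Since $\alpha m\le j$, the second claim follows.

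For the multiplier $\xi+\sigma/m$, Markov's inequality also gives $\phi(v)\le mv^{-1/r}\le m/v$ on $(0,1)$. With $v_0=(\alpha+\beta)/2$,

$$
\mathbb E\phi(B)\le\mathbb E\Big[\Big(\frac{\alpha-\beta}{B-\beta}\Big)^{1/r};B\ge v_0\Big]+m\,\mathbb E[B^{-1};B<v_0].
$$

The first integrand is bounded and $B\to\alpha$ in probability, so the first term tends to one. The second term equals $\frac{m^2}{j-1}\mathbb P\{\mathrm{Bin}(m-1,v_0)\ge j-1\}$. It tends to zero by Hoeffding's inequality, because $v_0<\alpha$. Neither term depends on the law, and $\mathbb E(\xi+\sigma/m)\to\mathbb E\xi$. □

**Lemma 10 (Calibration under unimodality).** *If $S$ has a concave CDF on $[0,\infty)$, then $\mathbb E\widehat q\ge\phi(\alpha)$. If also $j\ge8$, then*

$$
\mathbb E\widehat q\le(1+\epsilon_j)\,\rho\,\alpha^{-1/r}\|S\|_r.
$$

*Proof.* The set $\{(v,t):t\ge0,\ \mathbb P(S>t)\le v\}$ is convex, so its lower boundary $\phi$ is convex. Jensen's inequality gives the first claim. For the second, we compare $B$ with a variable for which Hölder's inequality gives the desired constant.

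*Reduction to a Gamma variable.* Let $\Gamma_0\sim\mathrm{Gamma}(m+1,1)$ be independent of $B$, and put $\Gamma=B\Gamma_0/j$. Then $j\Gamma\sim\mathrm{Gamma}(j,1)$ and $\mathbb E[\alpha\Gamma\mid B]=B$. Thus $\mathbb E\phi(B)\le\mathbb E\phi(\alpha\Gamma)$.

*The comparison variable.* Let $Z$ have density $\rho\{1-z/(r+1)\}^{r-1}$ on $[0,r+1]$. This density has norm $\rho$ in $L^{r/(r-1)}$, read as $L^\infty$ when $r=1$. Hölder's inequality gives

$$
\mathbb E\phi(\alpha Z)\le\rho\Big(\int_0^\infty\phi(\alpha z)^rdz\Big)^{1/r}=\rho\,\alpha^{-1/r}\|S\|_r.
$$

The function $z\mapsto\phi(\alpha z)$ is convex, nonincreasing, and eventually zero. It is therefore an integral of the functions $(x-z)_+$ against a nonnegative measure in $x$. It remains to prove

$$
\mathbb E(x-\Gamma)_+\le(1+\epsilon_j)\,\mathbb E(x-Z)_+\qquad(x>0).\tag{10}
$$

Direct integration gives $\mathbb E(x-Z)_+=x-1+y_r(x)$, where $y_r(x)=\{1-x/(r+1)\}_+^{r+1}$ is nondecreasing in $r$. Put $x_0=3/2$ if $r<2$, and $x_0=2$ if $r\ge2$.

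*Case $x\le1$.* We have $(x-\Gamma)_+\le4x^3/(27\Gamma^2)$. For $j\ge8$, $\mathbb E\Gamma^{-2}=j^2/\{(j-1)(j-2)\}\le27/16$. Hence $\mathbb E(x-\Gamma)_+\le x^2/4=x-1+y_1(x)$.

*Case $1\le x\le x_0$.* Since $\Gamma$ has mean one and variance $1/j$, Cauchy–Schwarz gives the bound of Scarf (1958):

$$
\mathbb E(x-\Gamma)_+\le\tfrac12\Big\{x-1+\sqrt{(x-1)^2+1/j}\Big\}.
$$

For $y\ge0$, this is at most $x-1+y$ whenever $4y(x-1+y)\ge1/j$. For $y=y_1$, that product is $x^2(1-x/2)^2$, which is at least $9/64$ on $[1,3/2]$. For $y=y_2$, it is $4(1-x/3)^3x^2(9-x)/27$. This function is log-concave on $[1,2]$, with endpoint values $256/729$ and $112/729$. All three numbers exceed $1/8$.

*Case $x\ge x_0$.* Here $\mathbb E(x-\Gamma)_+\le x-1+\mathbb E(\Gamma-x_0)_+$, while $\mathbb E(x-Z)_+\ge x-1\ge x_0-1$. Apply $u_+\le e^{\lambda u-1}/\lambda$ with $\lambda=j(1-1/x_0)$, for which $\mathbb Ee^{\lambda\Gamma}=x_0^j$. This gives

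$$
\frac{\mathbb E(\Gamma-x_0)_+}{x_0-1}\le\frac{x_0}{ej(x_0-1)^2}\big(x_0e^{1-x_0}\big)^j=\epsilon_j,
$$

which completes (10). □

### A.3 PROOF OF THEOREM 1

The objective in (1) is concave in $\tau$. It tends to zero at zero, is positive for small $\tau$, and tends to $-\infty$ at infinity. Let $\tau$ be a maximizer and put

$$
a=\min\{1,(\sigma/\tau)^\rho\},\qquad b=c\sigma a^{-1/r}.
$$

The right side of (1) equals $2c\tau(\mathbb Ea-\alpha)$.

**Lower bound.** Give $Y-\mu(X)$ the conditional law $\nu(\sigma,a)$. Since $a^{1/\rho}/\sigma=1/\max(\sigma,\tau)$, coverage and (7) imply

$$
\mathbb Ea-\alpha\le\frac1{2c}\,\mathbb E\frac{\ell}{\max(\sigma,\tau)}\le\frac{\mathbb E\ell}{2c\tau}.\tag{11}
$$

This is the required bound on $\mathbb E\ell$.

**Attainment.** The one-sided derivatives of the objective at $\tau$ give

$$
\mathbb P(\sigma>\tau)+\frac{\mathbb E[a;\sigma\le\tau]}{r+1}\ \le\ \alpha\ \le\ \mathbb P(\sigma\ge\tau)+\frac{\mathbb E[a;\sigma<\tau]}{r+1}.\tag{12}
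$$

Let $D=1$ on $\{\sigma>\tau\}$ and $D=0$ on $\{\sigma<\tau\}$. On $\{\sigma=\tau\}$, let $D$ be an independent coin. By (12), its bias can be chosen so that $\beta=\mathbb P(D=1)$ satisfies

$$
\mathbb E[(1-D)a]=(r+1)(\alpha-\beta).
$$

This forces $\beta\le\alpha<1$. The left side is then positive, so $\beta<\alpha$. Since $a=1$ on $\{D=1\}$, we also have $\mathbb Ea-\alpha=r(\alpha-\beta)$.

Take $\xi=(1-D)bU^{1/r}$. Because $\sigma^r/b^r=a/(r+1)$, inequality (8) gives (9) throughout $\mathcal P$. Setting $q=1$ shows that $\mu\pm\xi$ is valid. On $\{D=0\}$ we have $b=c\tau a$, so

$$
2\mathbb E\xi=2\rho c\tau(r+1)(\alpha-\beta)=2c\tau(\mathbb Ea-\alpha).
$$

This proves (1) for both $\mathcal P$ and $\mathcal U$.

**The moderate case.** The objective is at most $\tau^{1-\rho}\mathbb E\sigma^\rho-\alpha\tau$. This function has the unique maximizer

$$
\tau_0=\Big\{\frac{\mathbb E\sigma^\rho}{(r+1)\alpha}\Big\}^{1/\rho}
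$$

and maximum $r\alpha\tau_0$. Also, $2cr\alpha\tau_0=C_\alpha\|\sigma\|_\rho$. The two maxima agree exactly when the two functions agree at $\tau_0$. That happens exactly when $\sigma\le\tau_0$ almost surely, which is (2). □

**The atom is inessential.** Replace the atom by a uniform law on $\mu\pm\eta\sigma$. If $\widehat C$ is valid for this smoothed law, then $\widehat C\cup\{\mu\}$ is valid for the original law and has the same length. Dividing the smoothed errors by $(1+\eta^r)^{1/r}$ restores the moment bound. Letting $\eta\downarrow0$ shows that the minimax value is unchanged if errors must have symmetric unimodal densities. The same argument applies to Theorem 4.

### A.4 PROOFS OF THEOREM 2 AND COROLLARY 3

Write $N=\|\sigma/g\|_r$.

**Part (a).** Under a law in $\mathcal U$, the CDF of $S=R/g$ is a mixture of concave functions, and $\|S\|_r\le N$. Lemma 10 gives the upper bound.

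For the lower bound, use errors $\nu(\sigma,a)$ with $a=(r+1)\alpha(\sigma/g)^r/N^r\le1$. Their support radius is $gN\alpha^{-1/r}$. Thus $S$ is uniform on $[0,N\alpha^{-1/r}]$ with probability $(r+1)\alpha$, and is zero otherwise. It follows that $\phi(\alpha)=\rho N\alpha^{-1/r}$, and Lemma 10 gives $\overline W_m(g)\ge J(g)$. For $g=\sigma$, the weight $a$ is constant, so this law belongs to $\mathcal L\cap\mathcal U$.

**Part (b).** Equation (3) follows from part (a), Theorem 1, and the validity of SCP.

For uniqueness, suppose $\inf_m\sup_{\mathcal U}\overline W_m(g)\le W^*:=W^*(\mathcal U)$. By Lemma 10, $2\phi(\alpha)\mathbb Eg\le W^*$ under every law in $\mathcal U$. The fixed radius $t=W^*g/(2\mathbb Eg)$ is therefore valid on $\mathcal U$. Choosing the extremal law of Lemma 8 at each input gives $\mathbb EG_\sigma(t)\le\alpha$.

Put $t^*=\rho c\,\sigma^\rho\tau_0^{1-\rho}$. By (2), $t^*\ge\rho c\sigma$. Substitution gives

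$$
\mathbb EG_\sigma(t^*)=\alpha,\qquad G'_\sigma(t^*)=-\frac1{c\tau_0},\qquad\mathbb Et^*=\frac{W^*}2=\mathbb Et.
$$

By convexity, $G_\sigma(t)-G_\sigma(t^*)+(t-t^*)/(c\tau_0)$ is nonnegative. Its expectation is at most zero, so it vanishes almost surely. Strict convexity to the right of $t^*$ forces $t\le t^*$. Equal means then give $t=t^*$, so $g\propto\sigma^\rho$.

**Part (c).** By (8), $\xi=gN(U/\alpha)^{1/r}$ satisfies (9) with $\beta=0$, and $2\mathbb E\xi=J(g)$. Multiplying a multiplier by a constant does not change its conformal interval. Lemma 9 completes the proof. □

**Corollary 3.** Put $u=\log(\widehat\sigma/\sigma)$, and let $\mathbb E_*$ denote expectation under the input law reweighted by $\sigma^\rho$. Then

$$
J(\widehat\sigma^\rho)=C_\alpha\|\sigma\|_\rho\ \mathbb E_*e^{\rho u}\ \big(\mathbb E_*e^{-r\rho u}\big)^{1/r}.
$$

Hoeffding's lemma gives $\log\mathbb E_*e^{\lambda u}\le\lambda\mathbb E_*u+\lambda^2\eta^2/2$. The linear terms cancel, and the quadratic terms sum to $(1+r)\rho^2\eta^2/2=r\rho\eta^2/2$. □

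### A.5 PROOFS OF THEOREM 4 AND PROPOSITION 5

Write $T=|\varepsilon|$ and

$$
t_\beta(v)=\Big\{\frac{(v-\beta)_+}{\alpha-\beta}\Big\}^{1/r},\qquad\Phi(\beta)=\int_0^1s(v)t_\beta(v)\,dv.
$$

**Attainment.** Take $\xi=\sigma t_\beta(V)$. The event $R>q\xi$ implies $V<\beta+(\alpha-\beta)T^r/q^r$. Under any law in $\mathcal L$, $V$ is uniform and independent of $T$, so (9) holds. Hence $\mu\pm\xi$ is valid and has expected length $2\Phi(\beta)$.

**The optimal cutoff.** Define

$$
\lambda=\frac{\Phi(\beta)}{r(\alpha-\beta)},\qquad M=\frac1\lambda\int_\beta^1s(v)t'_\beta(v)\,dv,
$$

where $t'_\beta$ is the derivative in $v$. By Fubini's theorem,

$$
\int_\beta^1s(v)(v-\beta)^{1/r}dv=\int_\beta^1\Big\{\frac1r\int_w^1s(v)(v-w)^{1/r-1}dv\Big\}dw.
$$

The inner expression is continuous in $w$, being the convolution of a bounded function with an integrable one. Thus $\Phi$ is continuously differentiable, with $\Phi'(\beta)=\lambda(1-M)$. Since $\Phi(\beta)\to\infty$ as $\beta\uparrow\alpha$, a minimizer exists. It satisfies

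$$
M\le1,\qquad\beta(1-M)=0.\tag{13}
$$

**The least favorable noise.** Fix any $\beta$ satisfying (13), and write $t=t_\beta$. Define $f$ on $(0,\infty)$ by

$$
f(t(v))=s(v)/\lambda\quad(\beta<v<1),\qquad f=0\ \text{ on }[t(1),\infty).
$$

This function is nonincreasing and has integral $M$. Let $T$ have density $f$ together with an atom of mass $1-M$ at zero. Give $\varepsilon$ an independent fair sign. Since $t^rt'=t/\{r(\alpha-\beta)\}$,

$$
\mathbb ET^r=\frac1\lambda\int_\beta^1s\,t^r\,t'\,dv=1.
$$

The resulting law is in $\mathcal L\cap\mathcal U$. For $0<T\le t(1)$, we have $\mathbb P\{t(V)<T\mid T\}=\beta+(\alpha-\beta)T^r$. The interval $I=[\mu-\xi,\mu+\xi]$ therefore has miscoverage $\beta M+\alpha-\beta$, which equals $\alpha$ by (13).

**Lower bound.** Given $X$ and $V$, the continuous part of $Y$ has density $f(|y-\mu|/\sigma)/(2\sigma)$, where $\sigma=s(V)$. Because $s$ is nonincreasing, this density is at least $1/(2\lambda)$ almost everywhere inside $I$ and at most $1/(2\lambda)$ outside. The atom lies in $I$. Consequently, every measurable set $C$ satisfies

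$$
|C|+2\lambda\,\mathbb P(Y\notin C\mid X)\ \ge\ |I|+2\lambda\,\mathbb P(Y\notin I\mid X,V).
$$

Take $C=\widehat C$ and average. Miscoverage at most $\alpha$ gives $\mathbb E|\widehat C|\ge\mathbb E|I|=2\Phi(\beta)$. This proves (4).

Condition (5) says exactly that $M\le1$ at $\beta=0$. In that case (13) holds at zero, and

$$
W^*(\mathcal L)=2\alpha^{-1/r}\int_0^1s(v)v^{1/r}dv=C_\alpha\int_0^\infty\mathbb P(\sigma>z)^{1/\rho}dz.
$$

Lemma 9 gives the conformal bound. □

**Proposition 5.** The minimax radii constructed here and in Appendix A.3 both satisfy (9). Apply Lemma 9 with $g_m=\xi+\sigma/m$. The reverse inequality follows from the validity of SCP. □

### A.6 PROOF OF THEOREM 6

We use Chebyshev's association inequality: if $\ell$ is nondecreasing in $\sigma$ and $\psi$ is nonincreasing, then $\mathbb E[\ell\,\psi(\sigma)]\le\mathbb E\ell\ \mathbb E\psi(\sigma)$.

**Part (a).** If $\kappa\le\kappa_0$, condition (2) holds. We can take $D=0$ in Appendix A.3, and the minimax rule is then monotone.

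If $\kappa>\kappa_0$, put mass $\eta$ at $\kappa$ and the rest at one. Since $\kappa^{-\rho}/(r+1)<\alpha$, we can choose $\eta>0$ with $\eta+\kappa^{-\rho}/(r+1)<\alpha$. The right inequality in (12) then excludes $\tau\ge\kappa$. Applying the association inequality to the middle term of (11) gives

$$
W^\uparrow(\mathcal P)\ge\frac{W^*(\mathcal P)}{\mathbb E\min\{1,\tau/\sigma\}}>W^*(\mathcal P).
$$

**Part (b).** Put $h=\kappa^{-r/(2r+1)}$, so that $h^{-1/r}=h^2\kappa$. For either model,

$$
\frac{W^\uparrow(\mathcal L)}{W^*(\mathcal P)}\le\frac{W^\uparrow(\mathcal M)}{W^*(\mathcal M)}\le\frac{W^\uparrow(\mathcal P)}{W^*(\mathcal L)}.
$$

We give an example where the left ratio is at least of order $1/h$, and then show that the right ratio is always $O(1/h)$.

*The example.* Let $\kappa$ be large enough that $h\le\alpha/2$. Give the scales $1$, $h\kappa$, $\kappa$ the probabilities $1-\alpha-h$, $2h$, $\alpha-h$. Use the respective radii $(2/h)^{1/r}$, $4h\kappa$, $0$. By Markov's inequality, miscoverage is at most $h/2+h/2+\alpha-h=\alpha$. Therefore

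$$
W^*(\mathcal P)\le4h^{-1/r}+16h^2\kappa=20h^2\kappa.
$$

Now take $\varepsilon$ uniform on $[-c,c]$. This law is in $\mathcal L$, and the conditional density of $Y$ is at most $1/(2\sigma)$. Let $\ell_2\le\ell_3$ be a monotone procedure's expected lengths at the two larger scales. Validity requires

$$
\alpha\ge2h\Big(1-\frac{\ell_2}{2h\kappa}\Big)+(\alpha-h)\Big(1-\frac{\ell_3}{2\kappa}\Big)\ge\alpha+h-\frac{3\ell_3}{2\kappa}.
$$

Hence $\ell_3\ge2h\kappa/3$, and

$$
\mathbb E\ell\ge(\alpha-h)\ell_3\ge\alpha h\kappa/3.\tag{14}
$$

The left ratio is at least $\alpha/(60h)$.

*The matching bound.* Take any scale distribution on $[1,\kappa]$. Let $\beta$ minimize $\Phi$, and put $\delta=\alpha-\beta$ and $A=\Phi(\beta)\delta^{1/r}/\rho$. Since $s$ is nonincreasing,

$$
\rho A=\int_0^{1-\beta}s(\beta+u)u^{1/r}du\ge\rho\,s(\beta+w)\,w^{1/\rho}\qquad(0<w<1-\beta).
$$

Thus $s(\beta+w)\le Aw^{-1/\rho}$. Since $s\ge1$, also $A\ge(1-\alpha)^{1/\rho}$. For a constant $t>0$, splitting the ranks at $\beta$ gives

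$$
\mathbb EG_\sigma(t)\le\beta G_\kappa(t)+\int_0^\infty\min\{1,(A/t)^rw^{-r-1}\}\,dw=\beta G_\kappa(t)+\frac{(A/t)^\rho}\rho.
$$

Choose $t=KA\delta^{-1/r}/h$. The last term becomes $K^{-\rho}h^\rho\delta^{1-\rho}/\rho$. Take $K=K(r,\alpha)$ large enough that

$$
\{2/(\alpha K)\}^\rho\le\rho,\qquad K(1-\alpha)^{1/\rho}\ge\rho c,\qquad K^{-\rho}\le\alpha\rho^2/2.
$$

If $\delta\ge\alpha h/2$, the last term is at most $\delta$, so $\mathbb EG_\sigma(t)\le\beta+\delta=\alpha$.

If $\delta<\alpha h/2$, then $\delta<h$ and $\beta>\alpha/2$. The last term is at most $\alpha\rho h/2$. Also $t\ge\rho c\,h^{-1-1/r}=\rho ch\kappa$, which gives $G_\kappa(t)\le1-\rho h$. Hence $\mathbb EG_\sigma(t)\le\beta-\beta\rho h+\alpha\rho h/2\le\alpha$.

In both cases, Lemma 8 supplies a procedure valid on $\mathcal P$ with expected length $2t$ at every input. It is monotone, and $2t=KW^*(\mathcal L)/(\rho h)$.

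**Part (c).** Use the noise law $\nu(1,(r+1)\alpha)$. Inequality (7) becomes

$$
\mathbb P(Y\notin\widehat C\mid X)\ge(r+1)\alpha-\frac{r\alpha\,\ell}{C_\alpha\sigma}.\tag{15}
$$

Validity gives $\mathbb E(\ell/\sigma)\ge C_\alpha$. For a monotone procedure, the association inequality yields $\mathbb E\ell\ge C_\alpha/\mathbb E\sigma^{-1}$. If $\sigma=1+\eta u$, then $\mathbb E\sigma-1/\mathbb E\sigma^{-1}=O(\eta^2)$.

Condition (5) is strict for constant scale because $(r+1)\alpha<1$. It therefore holds for small $\eta$, and

$$
W^*(\mathcal L)=2\alpha^{-1/r}\,\mathbb E[\sigma V^{1/r}]=C_\alpha\mathbb E\sigma+2\alpha^{-1/r}\eta\,\mathrm{Cov}(u,V^{1/r}).
$$

The rank $V$ does not depend on $\eta>0$. The covariance is strictly negative because $u$ is a nonconstant, nonincreasing function of $V$. □

**Gaussian errors.** The proof of (14) used only the density bound $1/(2\sigma)$ and $1/\kappa\le h\le\alpha/2$. It therefore holds for $Y\mid X\sim N(\mu,\sigma^2)$ with $h=\kappa^{-1/2}(\log\kappa)^{1/4}$ and large $\kappa$. Every valid monotone procedure then has length at least $\alpha\sqrt\kappa(\log\kappa)^{1/4}/3$. The radii $\sqrt{2\log(4/h)}$, $2h\kappa$, $0$ are valid under this law and have expected length $O(\sqrt{\log\kappa})$. This proves the ratio stated in Section 4.4.

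### A.7 PROOF OF COROLLARY 7

Apply the constructions of Appendix A.3 to the input law within each group. The least favorable conditional laws combine into one law in $\mathcal U$, and (11) holds within each group. The attaining rules combine into one procedure with the required group coverage throughout $\mathcal P$. Averaging the groupwise lengths gives the first formula.

Under coverage at almost every input, (15) gives $\ell\ge C_\alpha\sigma$ almost surely, for a law in $\mathcal L\cap\mathcal U$. By (8), the radius $\sigma(U/\alpha)^{1/r}$ has that coverage throughout $\mathcal P$. Its expected length is $C_\alpha\mathbb E\sigma$. □
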